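\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\lr}{\leq_{\rm lr}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{dft}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{remark}{Remark}

\begin{document}
\title{Many-Server Heavy-Traffic Limits for the Conditional Decomposition of M/M/$c$/Setup Queues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the M/M/$c$/Setup queue, the number of waiting jobs given that all servers are busy is the sum of its M/M/$c$ counterpart and an independent extra term. We determine the size of this term when the service rate $\mu$ and the setup rate $\alpha$ are fixed, $c\to\infty$ and the traffic intensity $\rho$ tends to one. The answer is governed by the limit of $(1-\rho)\sqrt{c\log c}$. If this limit is infinite, as in the Halfin--Whitt regime, the scaled conditional queue length converges to a gamma law. Its mean is then asymptotically four times that of the M/M/$c$ queue, whatever the fixed setup rate. If the limit is zero, the extra term is asymptotically half-normal on the scale $\sqrt{c\log c}$. An explicit family of laws covers the intermediate case. We also estimate the probability that all servers are busy. For $\rho=1-\beta/\sqrt c$ with fixed $\beta>0$, it has the exact order $c^{-\mu\beta^2/(8\alpha)}(\log c)^{-3/2}$, whereas it has a positive limit without setup times.
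\end{abstract}

\section{Introduction}
A data center can save power by switching off the servers that have nothing to do. The price is a setup time before each of them can work again. The basic model for this trade-off is the M/M/$c$/Setup queue with the ON-OFF policy, in which any number of servers may be in setup simultaneously. Since data centers are large, one would like to know how the model behaves for large $c$.

Artalejo et al.~\cite{Artalejo05} solve the variant in which only one server can be in setup. For the ON-OFF policy, Gandhi et al.~\cite{Gandhi10} give approximations and solve the case $c=\infty$. Exact solutions for finite $c$ are due to Gandhi et al.~\cite{Gandhi14} and Phung-Duc~\cite{PhungDuc}. The latter paper also proves that the number $Q^{(c)}$ of waiting jobs, given that all servers are busy, satisfies
\begin{equation}\label{decomp}
Q^{(c)}\stackrel{d}{=}Q^{(c)}_{ON-IDLE}+Q_{Res}.
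\end{equation}
The two terms are independent. The first one is the corresponding quantity without setup times, which is geometric with mean $\rho/(1-\rho)$. Decompositions of this type go back to Tian et al.~\cite{Tian99} for vacation models. The law of $Q_{Res}$ is obtained in~\cite{PhungDuc} at the end of a recursion through $O(c^2)$ states. This recursion does not reveal whether $Q_{Res}$ is a small correction or the dominant term.

The aim of this paper is to find how large $Q_{Res}$ is in a large, heavily loaded system. We fix the service rate $\mu$ and the setup rate $\alpha$, and let $c\to\infty$ and $\rho\to1$. We show that
\[
\frac{\EE[Q^{(c)}]}{\EE[Q^{(c)}_{ON-IDLE}]}\to4\qquad\text{if }(1-\rho)\sqrt{c\log c}\to\infty .
\]
Thus setup times, however short their fixed mean, account for three quarters of the conditional queue in the limit. Theorem~\ref{main:thm} gives the limit law and the mean of $Q_{Res}$ for every limit of $(1-\rho)\sqrt{c\log c}$ in $[0,\infty]$. Theorem~\ref{prob:thm} treats the probability that all servers are busy. This probability passes from one to zero when $1-\rho$ is of order $(c\log c)^{-1/2}$, instead of the order $c^{-1/2}$ found by Halfin and Whitt~\cite{HW81} for the M/M/$c$ queue.

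The mechanism is easiest to see for $\rho=1-\beta/\sqrt c$. The number of inactive servers is then of order $\sqrt c$, and the last of them finishes its setup after a time of about $(\log c)/(2\alpha)$. All servers become busy only if the queue stays nonempty that long. Conditioning on the present state therefore amounts to conditioning a random walk on a long survival. The proof must control this walk while its service rate is changing, and must do so on an event of vanishing probability.

The closest works are the following. Maccio and Down~\cite{Maccio} study many servers with setup times at a fixed load, and Pender and Phung-Duc~\cite{Pender} prove a fluid limit. Atar et al.~\cite{Atar} derive diffusion limits, as processes, for a many-server queue with vacations, and propose heuristic formulae for its steady state. Williams et al.~\cite{Williams} determine the unconditional mean waiting time up to a constant factor for long deterministic setup times. These results do not cover the conditional law in (\ref{decomp}), which involves a time horizon growing with $c$. The gamma law that we find is classical as a heavy-traffic limit of quasi-stationary distributions of single server queues; see Seneta~\cite{Seneta} and Kyprianou~\cite{Kyprianou}. The Rayleigh law behind our half-normal limit is also classical~\cite{Iglehart}. Our contribution is to show that these laws describe the {\it stationary} M/M/$c$/Setup queue, and to locate the transition between them.

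The paper proceeds as follows. Section~\ref{model:sec} describes the model and the scaling. Section~\ref{gf:sec} derives estimates from the balance equations. Section~\ref{sat:sec} analyzes the periods during which no server is off. The limit theorems are proved in Section~\ref{limit:sec} and discussed in Section~\ref{comp:sec}. Section~\ref{concl:sec} concludes.

\section{Model and Markov Chain}\label{model:sec}
\subsection{Model}
There are $c$ servers, each of which is busy, off or in setup. Jobs arrive in a Poisson stream of rate $\lambda$. Service and setup times are independent and exponential with rates $\mu$ and $\alpha$, and $\rho=\lambda/(c\mu)<1$. An arriving job joins the buffer and starts the setup of an off server, if there is one. A server that completes a service or a setup takes the first waiting job. A server that finds no waiting job is switched off. A setup is cancelled when the setups outnumber the waiting jobs.

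\subsection{Markov chain and notations}
Let $C$ and $N$ be the stationary numbers of busy servers and of jobs. We use
\[
K=c-C,\qquad X=N-c,\qquad Q=X+K,\qquad S=\min(Q,K).
\]
Thus $K$ servers are inactive, $Q$ jobs are waiting and $S$ servers are in setup. The Markov chain $(K,X)$ has three kinds of transitions.
\begin{itemize}
\item At rate $\lambda$, $X$ increases by one.
\item At rate $(c-K)\mu$, $X$ decreases by one. If $Q=0$, then $K$ also increases by one.
\item At rate $\alpha S$, $K$ decreases by one.
\end{itemize}
Let $B=\{K=0\}$ be the event that all servers are busy. Then $Q^{(c)}$ is distributed as $X$ given $B$. We abbreviate $Q^{(c)}_{ON-IDLE}$ to $G$. By~\cite[Section 3.2]{PhungDuc}, (\ref{decomp}) holds with
\begin{equation}\label{qres}
\PP(G=j)=(1-\rho)\rho^j,\qquad
\PP(Q_{Res}=j)=\frac{\PP(K=1,X\geq j)}{\EE[X+1;K=1]},\qquad j\in\bbZ_+,
\end{equation}
where $\bbZ_+=\{0,1,\dots\}$ and $\EE[Y;E]=\EE[Y1_E]$.

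\subsection{Scaling}
Throughout the paper we consider a sequence of stable systems such that
\begin{equation}\label{regime}
\mu\text{ and }\alpha\text{ are fixed},\qquad c\to\infty,\qquad\rho\to1 .
\end{equation}
Put $\delta=1-\rho$, $k=c\delta$, $\beta=\delta\sqrt c$ and
\[
\theta=(\sqrt{c\mu}-\sqrt\lambda)^2,\qquad
T=\frac1\alpha\log\frac1{\delta+c^{-1/2}},\qquad\tau=\theta T .
\]
In the lemmas and in all proofs, the time unit is chosen so that $\mu=1$. Then
\[
k=c-\lambda,\qquad k\delta=\beta^2,\qquad\beta^2/4\leq\theta\leq\beta^2,\qquad\theta\sim\beta^2/4 .
\]
Moreover $T\to\infty$, so $\beta^2=o(\tau)$, and $\alpha T\leq\min(\log(1/\delta),\frac12\log c)$. The letter $A$ denotes positive constants that depend only on $\alpha/\mu$ and may change from line to line. Inequalities are asserted for all sufficiently late terms of the sequence.

\begin{dft}
For $s\geq0$, let
\[
\Psi(s)=\frac4{\sqrt\pi}\int_{\sqrt s}^\infty(y-\sqrt s)^2e^{-y^2}dy .
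\]
\end{dft}
This function decreases continuously from one to zero. A change of variable gives
\begin{equation}\label{psi}
\Psi(s)=\frac{e^{-s}}{16\sqrt\pi\,s^{3/2}}\int_0^\infty y^2e^{-y/2-y^2/(16s)}dy,\qquad s>0 .
\end{equation}
Hence $\Psi(s)$ lies between two positive multiples of $e^{-s}(1+s)^{-3/2}$.

\section{Generating Function Approach}\label{gf:sec}
\subsection{Balance relations}
By~\cite[Section 4]{PhungDuc}, the stationary distribution is matrix-geometric for $N\geq c$. The rate matrix is triangular, and its $i$-th diagonal entry is the smallest root of $\lambda-(\lambda+i+(c-i)\alpha)r+ir^2$. At $r=\rho$ this polynomial equals $\rho(c-i)(\delta-\alpha)\leq0$. Therefore all eigenvalues are at most $\rho$, and $\EE[z^X]<\infty$ for $0<z<1/\rho$.

The transition rates are bounded, so the generator applied to any integrable function has stationary mean zero. Define
\[
D_mf(x)=\lambda(f(x+1)-f(x))+(c-m)(f(x-1)-f(x)),
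\]
and let $\Phi_m=\alpha\EE[S;K=m]$ be the rate of transitions from $K=m$ to $K=m-1$.

\begin{lem}
Let $\EE|f(X)|<\infty$. Then $\EE[D_Kf(X)]=0$, and for $m=1,\dots,c$,
\begin{gather}
\Phi_m=(c-m+1)\PP(K=m-1,Q=0),\label{flux}\\
\alpha\EE[S(f(X)-f(-m));K=m]=-\EE[D_Kf(X);K<m]=\EE[D_Kf(X);K\geq m].\label{cut}
\end{gather}
\end{lem}
\begin{proof}
The first claim follows by applying the generator to $f(X)$. Applying it to $f(X)1_{\{K<m\}}$ gives
\[
\EE[D_Kf(X);K<m]-(c-m+1)\PP(K=m-1,Q=0)f(-m)+\alpha\EE[Sf(X);K=m]=0 .
\]
The case $f=1$ is (\ref{flux}). Substituting it back gives (\ref{cut}).
\end{proof}

The choice $f(x)=x$ yields $\EE[K]=k$ and
\begin{equation}\label{sq}
\alpha\EE[SQ;K=m]=\EE[K-k;K\geq m]\leq\EE[K;K\geq m]\leq k .
\end{equation}
The flows between $X=x-1$ and $X=x$ balance, so $c\PP(X=x)-\lambda\PP(X=x-1)=\EE[K;X=x]$. This is a decomposition of the Fuhrmann--Cooper type~\cite{FC85}:
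\begin{equation}\label{fc}
X\stackrel d=\widehat X+G,\qquad\PP(\widehat X=x)=\EE[K;X=x]/k,
\end{equation}
with independent terms. In particular, for every integer $x$,
\begin{equation}\label{density}
\PP(X=x)\leq\delta,\qquad\PP(X\geq x+1)\geq\rho\,\PP(X\geq x).
\end{equation}

\subsection{The number of inactive servers}
\begin{lem}\label{tail:lem}
We have
\begin{align}
\EE[K;K\leq L]&\leq AkL/\sqrt c,&&L\geq1,\label{lowK}\\
\EE[K;K\geq L]&\leq Ak\,e^{-L^2/(Ac)},&&L\geq A(k+\sqrt c).\label{highK}
\end{align}
\end{lem}
\begin{proof}
For (\ref{lowK}) we may assume $L\leq\sqrt c$. On $\{K\leq L,Q\geq\sqrt c\}$ we have $K\leq SQ/\sqrt c$. By (\ref{sq}), this event contributes at most $kL/(\alpha\sqrt c)$. On $\{K\leq L,Q<\sqrt c\}$ we have $|X|\leq\sqrt c$. By (\ref{density}), this event contributes at most $3L\delta\sqrt c=3kL/\sqrt c$.

For (\ref{highK}), let $\kappa=\min_{0\leq u\leq1}(1-u+\alpha u^2/4)$, so that $0<\kappa\leq\min(1,\alpha/4)$. Take an integer $l\leq c$ with $k+c/l\leq\kappa l/4$, and put
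\[
\eta=\frac{\kappa l}{8c},\qquad F=K+\frac{((l-Q)^+)^2}{2l},\qquad V=e^{\eta F}.
\]
All jumps of $F$ lie in $[-1,1]$. Suppose that $Q=ul$ with $u\leq1$. An arrival changes $F$ by at most $-(1-u)+1/(2l)$, a service by at most $1-u+1/(2l)$, and a setup by at most $-u/2$. We use $e^y\leq1+y+y^2$ on $[-1,1]$ and $e^y\leq1+y/2$ on $[-1,0]$. For the generator $\mathcal G$ this gives
\[
\frac{\mathcal GV}{\eta V}\leq(k-K)(1-u)+\frac cl+2c\eta-\frac{\alpha Su}4
\leq\frac{\kappa l}2-K(1-u)-\frac{\alpha Su}4 .
\]
The right hand side is at most $\kappa l/2$. If $K\geq l$, then $S=ul$ and it is at most $-\kappa l/2$.

If $Q>l$, only setups change $F$, and $\mathcal GV/(\eta V)\leq-\alpha S/2$. This is nonpositive, and it is at most $-\kappa l/2$ for $K\geq l$. Hence $\EE[\mathcal GV]=0$ and (\ref{density}) imply
\[
\EE[V;K\geq l]\leq\EE[V;K<l,Q\leq l]\leq2l\delta e^{3\eta l/2}.
\]
Thus $\PP(K\geq2l)\leq2l\delta e^{-\kappa l^2/(16c)}$, which holds trivially for $l>c$ as well. It follows that
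\[
\EE[K;2l\leq K<4l]\leq8k(l^2/c)e^{-\kappa l^2/(16c)}\leq Ak\,e^{-\kappa l^2/(32c)} .
\]
Summing over $l=2^j\lfloor L/2\rfloor$, $j\in\bbZ_+$, proves (\ref{highK}).
\end{proof}

Summing (\ref{sq}) over $m$ gives $\alpha\EE[SQ]\leq\EE[K^2]$. Also $K|X|\leq K^2+SQ$. Integrating (\ref{highK}), we therefore obtain
\begin{equation}\label{moments}
\frac{\EE[K^2]}k+\EE|\widehat X|\leq A(k+\sqrt c),\qquad
\EE[Ke^{2\delta K/\alpha}]\leq k\,e^{A(1+\beta^2)} .
\end{equation}

\subsection{Bounds for generating functions}
\begin{lem}\label{gf:lem}
We have
\begin{align}
\EE[\rho^{-3X/4}]&\leq e^{A(1+\beta^2)},\label{gf1}\\
\EE[(1+\delta X)\rho^{-X/2};B]&\leq e^{-\tau+A(1+\beta^2)}.\label{gf2}
\end{align}
\end{lem}
\begin{proof}
First let $z=\rho^{-3/4}$ and $f(x)=z^x$. Then
\[
D_mf=(1-1/z)(m-(c-\lambda z))f,\qquad c-\lambda z\geq k/4,\qquad1-1/z\leq\delta .
\]
Put $R_m=\EE[Kz^X;K\geq m]$. From $\EE[D_Kf(X)]=0$ we get $\EE[z^X]\leq4R_1/k$.

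On $\{K=m\}$ we have $S(z^X-z^{-m})\geq m(z^X-1)$. Indeed, $S=m$ if $X\geq0$, while the left side is nonnegative and the right side negative if $X<0$. So (\ref{cut}) gives
\[
R_m-R_{m+1}\leq m\PP(K=m)+(\delta/\alpha)R_m .
\]
Iterating, $R_1\leq\EE[K(1-\delta/\alpha)^{-K}]$. Now (\ref{gf1}) follows from (\ref{moments}).

Next let $z=\rho^{-1/2}$ and $f(x)=(x+k+1/\delta)z^x$. Since $\lambda z=c/z$,
\[
D_mf(x)=(-\theta+m(1-1/z))f(x)+mz^{x-1}.
\]
For $m\leq k$ and $x\geq-m$ we have $f(x)\geq z^x/\delta>0$. Hence $-D_mf(x)\geq\theta_mf(x)$, where $\theta_m=\theta-2\delta m$. Note that $\theta_m\geq0$ for $m\leq n:=\lfloor k/8\rfloor$.

Put $F_m=\EE[f(X);K=m]$ and $\Sigma_m=\sum_{j=0}^m\theta_jF_j$. For $1\leq m\leq n$, (\ref{cut}) gives $\Sigma_{m-1}\leq\alpha mF_m$. With $u=\theta/\alpha$, it follows that
\[
\Sigma_m\geq\Big(1+\frac{\theta_m}{\alpha m}\Big)\Sigma_{m-1}
\geq\Big(1-\frac{2\delta}\alpha\Big)\Big(1+\frac um\Big)\Sigma_{m-1}.
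\]
We have $(1-2\delta/\alpha)^n\geq e^{-A\beta^2}$ and
\[
\sum_{m=1}^n\log\Big(1+\frac um\Big)\geq\sum_{m=1}^n\frac u{m+u}\geq u\log\frac k{8(1+u)}\geq\tau-A(1+\beta^2).
\]
The last step uses $k/(1+\beta^2)\geq e^{\alpha T}\min(\beta,1)$ and $u\leq\beta^2/\alpha$. Finally, $\Sigma_0=\theta F_0$ and
\[
\Sigma_n\leq\theta\,\EE[f(X)^+]\leq\theta(k+5/\delta)(1+\EE[\rho^{-3X/4}]).
\]
Together with (\ref{gf1}), these inequalities give $\delta F_0\leq e^{-\tau+A(1+\beta^2)}$, which implies (\ref{gf2}).
\end{proof}

\section{Analysis of Saturated Periods}\label{sat:sec}
\subsection{Formulation}
A {\it saturated period} is a maximal time interval during which $X\geq0$. It is a sojourn in the homogeneous part of the chain. During such a period $S=K$, so $K$ is a pure death process in which each individual dies at rate $\alpha$.

We construct the period in two steps. First we draw the entire path $\omega=(K(t))_{t\geq0}$ of the death process, and write
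\[
M=K(0),\qquad\zeta=\inf\{t:K(t)=0\},\qquad J=\int_0^\infty K(t)dt .
\]
Given $\omega$, the walk $X$ moves up at rate $\lambda$ and down at rate $c-K(t)$. The period ends at the time $\sigma$ when $X$ hits $-1$. Define
\begin{align*}
p^\omega_t(n)&=\PP(X(t)=n,\sigma>t\mid\omega,X(0)=0),\\
h_x(\omega)&=\EE[X(\zeta)+1;\sigma>\zeta\mid\omega,X(0)=x].
\end{align*}
Given $\omega$, the process $X(t)-\int_0^t(K(s)-k)ds$ is a martingale. Hence
\begin{equation}\label{hbound}
h_x\leq x+1+J,\qquad\text{and}\qquad h_0\leq1\ \text{ if }M\leq k .
\end{equation}
From the state $(0,n)$ the period lasts a further mean time $(n+1)/k$. So $h_x/k$ is the mean time spent in $B$ before $\sigma$.

Let $\PP_m$ be the law of $\omega$ with $M=m$, and let $\nu=\lambda\sum_{m\geq1}\PP(K=m,X=-1)\PP_m$. Thus $\nu(\Gamma)$ is the rate at which periods with $\omega\in\Gamma$ begin. By (\ref{density}), the total mass of $\nu$ is at most $k$. Counting time period by period, the ergodic theorem gives
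\begin{equation}\label{palm}
\EE[g(\omega,{\rm age},X);X\geq0]=\int\nu(d\omega)\int_0^\infty\sum_{n\geq0}p^\omega_t(n)g(\omega,t,n)\,dt .
\end{equation}
Here $\omega$ and the age refer to the current period, and $g(\omega,t,n)\geq0$ depends on $\omega$ only up to time $t$.

On $B$ the age is at least $\zeta$, so the whole path has been observed, and
\begin{equation}\label{PB}
\PP(B,\omega\in\Gamma)=\frac1k\int_\Gamma h_0\,d\nu .
\end{equation}
The last death occurs at rate $\alpha$ while $K=1$. Therefore (\ref{palm}) gives $\alpha\PP(K=1,X=n)=\int p^\omega_\zeta(n)\nu(d\omega)$ for $n\geq0$. Combining this with (\ref{qres}) and (\ref{PB}), we obtain
\begin{equation}\label{mixture}
\PP(Q_{Res}\geq j)=\EE\left[\left.\frac{\sum_n(n+1-j)^+p^\omega_\zeta(n)}{\sum_n(n+1)p^\omega_\zeta(n)}\,\right|B\right].
\end{equation}
It remains to understand $p^\omega_\zeta$ for a given path, and the law of the path given $B$.

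\subsection{Homogeneous part}
Let $u^d_t(n)$ be the analogue of $p^\omega_t(n)$ for a constant downward rate $d$. This is the transition function of an M/M/1 busy period. Let $g$ be the mass function of the difference of two independent Poisson variables with means $\lambda t$ and $dt$. It is log-concave, being a convolution of log-concave sequences. Differentiating its generating function gives
\begin{equation}\label{skellam}
(n+1)g(n+1)=t\,(\lambda g(n)-d\,g(n+2)).
\end{equation}
By the reflection principle, $u^d_t(n)=g(n)-(d/\lambda)g(n+2)$. This yields the classical formulae
\begin{equation}\label{bessel}
u^d_t(n)=\frac{n+1}{\lambda t}\,g(n+1)
=e^{-(\sqrt d-\sqrt\lambda)^2t}\,\frac{2(n+1)}\xi\,\varphi_\xi(n+1)\Big(\frac\lambda d\Big)^{n/2},
\end{equation}
the second one for $d>0$. Here $\xi=2t\sqrt{\lambda d}$, and $\varphi_\xi(n)=e^{-\xi}I_n(\xi)$ is the law at time $\xi$ of the symmetric simple walk with total jump rate one. This law is symmetric and log-concave, with variance $\xi$ and maximum at most $A/\sqrt\xi$.

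For nonnegative sequences, write $u\lr v$ if $u(n)v(n')\geq u(n')v(n)$ for all $n<n'$. This likelihood ratio order implies the usual stochastic order of the normalized sequences. The next lemma is a version of the determinant argument of Karlin and McGregor~\cite{KM59}.

\begin{lem}\label{comp:lem}
On a finite time interval, let
\[
L_tf(n)=a(t)(f(n-1)-f(n))+b(t)(f(n+1)-f(n)),\qquad n\in\bbZ_+,
\]
with bounded $a,b\geq0$ and the convention $f(-1)=0$. Let $u_t,v_t\geq0$ be $O(n+1)$ uniformly in $t$, and suppose that
\[
\partial_tu_t=(L_t+U_t)u_t,\qquad\partial_tv_t=(L_t+V_t)v_t
\]
with bounded functions $U_t(n)$ and $V_t(n)$. If $u_0=v_0$ and $V_t-U_t$ is nondecreasing in $n$, then $u_t\lr v_t$.
\end{lem}
\begin{proof}
Put $W_t(n,n')=u_t(n)v_t(n')-u_t(n')v_t(n)$. It vanishes if $t=0$, $n=n'$ or $n=-1$. For $n<n'$,
\begin{align*}
\partial_tW_t={}&\big(L_t^{(1)}+L_t^{(2)}+U_t(n')+V_t(n)\big)W_t\\
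&+\big((V_t-U_t)(n')-(V_t-U_t)(n)\big)u_t(n)v_t(n'),
\end{align*}
where $L_t^{(i)}$ acts on the $i$-th variable. The last term and all off-diagonal coefficients are nonnegative. Multiplying $W_t$ by $e^{rt}$ with a large $r$ makes the diagonal coefficients nonnegative too. The bounded function $y(t)=\sup_{n<n'}e^{rt}W_t(n,n')^-/((n+1)(n'+1))$ is then at most a constant times $\int_0^ty(s)ds$. By Gronwall's inequality, $y=0$.
\end{proof}

\begin{lem}\label{sandwich:lem}
For every path $\omega$ and every $t>0$,
\begin{equation}\label{sandwich}
u^c_t\lr p^\omega_t\lr u^{\bar d(t)}_t,\qquad\bar d(t)=c-\frac1t\int_0^tK(s)ds .
\end{equation}
Furthermore, $h_x\geq(x+1)h_0$ if $M\leq k$.
\end{lem}
\begin{proof}
Put $d(t)=c-K(t)$. Then $\partial_tp^\omega_t=L_tp^\omega_t$ with $a=\lambda$ and $b=d(t)$.

The sequence $u^c_t$ solves the same equation with the additional potential
\[
U_t(n)=K(t)\Big(\frac{u^c_t(n+1)}{u^c_t(n)}-1\Big).
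\]
By (\ref{bessel}) and log-concavity, this is bounded and nonincreasing in $n$. Lemma~\ref{comp:lem} gives the first inequality.

Next let $v_t(n)=u_t^{\bar d(t)}(n)=(n+1)g_t(n+1)/(\lambda t)$. Here $g_t$ is the law of the unstopped walk with rates $\lambda$ and $d(\cdot)$, so it satisfies the forward equation on $\bbZ$. This equation and (\ref{skellam}) give
\[
(\partial_t-L_t)v_t(n)=-\frac{v_t(n)}t+\frac{\lambda g_t(n)-d(t)g_t(n+2)}{\lambda t}=V_t(n)v_t(n),
\]
where
\[
V_t(n)=-(d(t)-\bar d(t))\frac{g_t(n+2)}{(n+1)g_t(n+1)} .
\]
Since $d(\cdot)$ is nondecreasing, $d(t)\geq\bar d(t)$. So $V_t$ is nondecreasing by log-concavity, and it is bounded by (\ref{skellam}). Also $v_t=p^\omega_t$ before the first death. Lemma~\ref{comp:lem} gives the second inequality.

Finally, let $v_s(x)$ be the mean of $X(\zeta)+1$ on survival, for the walk started from $x$ at time $\zeta-s$. Then $\partial_sv_s=L_sv_s$ with $a=d(\zeta-s)$ and $b=\lambda$. The sequence $u_s(x)=x+1$ solves this equation with the potential $(d(\zeta-s)-\lambda)/(x+1)$, which is nonincreasing if $M\leq k$. Hence $h_x/(x+1)=v_\zeta(x)/u_\zeta(x)$ is nondecreasing.
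\end{proof}

\begin{remark}
The upper bound in (\ref{sandwich}) involves the average number of inactive servers, not the initial one. The initial number need not be small compared with the drift $k$, but after a long time the average is.
\end{remark}

The next two lemmas collect the facts about the M/M/1 busy period that we need.

\begin{lem}\label{local:lem}
Let $d,t,\ell$ vary with $c$ so that $d/c\to1$, $ct\to\infty$, $\ell\to\infty$ and
\[
\frac{\ell(d-\lambda)}{2c}\to a\in[0,\infty),\qquad\frac{\ell^2}{4ct}\to b\in[0,\infty),\qquad a+b>0 .
\]
Then, for continuous $f$ of polynomial growth,
\[
\sum_nf(n/\ell)u^d_t(n)=\frac{\ell^2e^{-(\sqrt d-\sqrt\lambda)^2t}}{2\sqrt\pi\,(ct)^{3/2}}
\left(\int_0^\infty f(y)\,ye^{-ay-by^2}dy+o(1)\right).
\]
\end{lem}
\begin{proof}
In (\ref{bessel}) we have $\xi\sim2ct$. For $y=n/\ell$ in a compact set, $(\lambda/d)^{n/2}-e^{-ay}\to0$ uniformly. By the local central limit theorem, $\sqrt{2\pi\xi}\,\varphi_\xi(n+1)-e^{-by^2}\to0$ uniformly on the same set. It remains to control the tail of the Riemann sum. If $a>0$, we use $\varphi_\xi\leq A/\sqrt\xi$. If $b>0$, we use that $\sum_{n\in\bbZ}\varphi_\xi(n)e^{sn/\ell}=\exp(\xi(\cosh(s/\ell)-1))$ is bounded for each fixed $s$.
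\end{proof}

Put $\overline F(t)=\sum_nu^c_t(n)$ and $w(t)=\sum_n(n+1)u^c_t(n)$. Let $Y$ be an unstopped walk from $0$ with rates $\lambda$ and $c$, independent of $G$, and let $\underline Y(t)=\min_{s\leq t}Y(s)$.

\begin{lem}\label{mm1:lem}
We have $w(t)=\PP(G+\underline Y(t)\geq0)$, and $w(t)/\Psi(\theta t)\to1$ uniformly in $t\geq0$. Moreover,
\begin{equation}\label{Fbar}
\frac{\delta w(t)}4\leq\overline F(t)\leq\frac{A\delta e^{-\theta t}}{(\theta t)^{3/2}},\qquad
\sum_n(n+1)\rho^{-n/2}u^c_t(n)=e^{-\theta t}.
\end{equation}
\end{lem}
\begin{proof}
Optional stopping gives $w(t)=1-k\int_0^t\overline F(s)ds$. The killed walk is reversible with respect to $\rho^n$. Hence, when started from $G$, it is killed at time $s$ with density $c\delta\sum_nu^c_s(n)=k\overline F(s)$. This proves the first identity.

For the uniform limit it suffices to consider sequences with $\theta t\to s\in[0,\infty]$. If $s>0$, apply Lemma~\ref{local:lem} with $\ell=1/\delta$, $a=1/2$, $b=1/(16s)$, and compare with (\ref{psi}). The case $s=0$ follows because $w\leq1$ is nonincreasing and $\Psi(0+)=1$.

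By (\ref{bessel}), $u^c_t\lr((n+1)\rho^{n/2})_n$. Thus $w/\overline F\leq(1+\sqrt\rho)/(1-\sqrt\rho)\leq4/\delta$. The other two statements in (\ref{Fbar}) follow from (\ref{bessel}), using $\varphi_\xi\leq A/\sqrt\xi$ and $\sum_{n\geq1}n^2\varphi_\xi(n)=\xi/2$.
\end{proof}

Let $E_t$ be the event that the stationary chain satisfies $X\geq0$ throughout $[0,t]$.

\begin{lem}\label{lower:lem}
We have $\PP(B)\geq e^{-A(1+\beta^2)}\Psi(\tau)$. If $\beta\leq1$, then for all $t\geq0$,
\begin{equation}\label{age}
|\PP(E_t)-w(t)|\leq A\beta,\qquad\PP(B)\geq w(T)-A\beta .
\end{equation}
\end{lem}
\begin{proof}
Start from the stationary law and run a death process from $K(0)$. Take $Y$ independent of both, and delete each downward step of $Y$ at time $s$ with probability $K(s)/c$. The remaining steps realize $X$ until it becomes negative. If $Z$ is the total number of deleted steps, then $\EE[Z]=k/\alpha$ and
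\begin{equation}\label{coupling}
\{X(0)+\underline Y(t)\geq0\}\subset E_t\subset\{X(0)+\underline Y(t)+Z\geq0\}.
\end{equation}

We have $\PP(X\geq-2k)\geq\PP(K\leq2k)\geq1/2$. So (\ref{density}) gives $\PP(X\geq1/\delta)\geq e^{-A(1+\beta^2)}$. Let $L$ be a sufficiently large constant multiple of $k+\sqrt c$. By (\ref{highK}), at least half of this probability lies in $\{K\leq L\}$.

From such a state, the death process is extinct at time $T$ with probability at least $(1-e^{-\alpha T})^L\geq e^{-A(1+\beta^2)}$. The time needed by $X(0)+Y$ to reach $-1$ is a sum of at least $1/\delta$ independent busy periods. By (\ref{Fbar}), it exceeds $T$ with probability at least $1-(1-\overline F(T))^{1/\delta}\geq w(T)/8$. If these two independent events occur, $B$ holds at time $T$. This proves the first claim.

Let $\beta\leq1$. By (\ref{density}), the probabilities of the outer events in (\ref{coupling}) differ by at most $\PP(Z>\sqrt c)+\delta\sqrt c\leq A\beta$. By (\ref{fc}) and (\ref{moments}), the total variation distance between $X(0)$ and $G$ is at most $\delta\EE|\widehat X|\leq A\beta$. This gives the first part of (\ref{age}). The second part follows from $\PP(B)\geq\PP(E_T)-ke^{-\alpha T}$ and $ke^{-\alpha T}=\beta+\beta^2$.
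\end{proof}

\subsection{Non-homogeneous part}
The states with $N<c$ enter (\ref{PB}) only through the law of $M$. We estimate this law without solving the boundary equations.

\begin{lem}\label{M:lem}
For integers $L\geq1$,
\begin{align}
\PP(B,M\geq L)&\leq A\,\EE[K;K\geq L]/k,\label{M1}\\
\PP(B,M\leq L)&\leq AL/\sqrt c,\label{M2}\\
\PP(M\leq L\mid B)&\leq AL^2(\delta+\sqrt{L/c})\qquad\text{if }L\leq k.\label{M3}
\end{align}
\end{lem}
\begin{proof}
Let $H(m,x)=\EE_m[h_x]/k$. A period with $M\geq m$ that reaches $B$ makes exactly one transition from $K=m$ to $K=m-1$. Hence
\begin{equation}\label{passage}
\PP(B,M\geq m)=\alpha m\sum_{x\geq0}\PP(K=m,X=x)H(m-1,x).
\end{equation}
By (\ref{hbound}), $H(m-1,x)\leq A(x+m)/k$. So the right hand side is at most $A\EE[SQ;K=m]/k$, and (\ref{sq}) gives (\ref{M1}).

For (\ref{M2}) we may assume $L\leq\sqrt c$. Optional stopping gives $k\EE[\sigma]=1+\EE\int_0^\sigma K(t)dt$ for each period. By (\ref{palm}),
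\[
k\PP(X\geq0,M\leq L)\leq\lambda\PP(X=-1,K\leq L)+\EE[K;K\leq L].
\]
For $f(x)=(-1-x)^+$ we have $D_Kf(X)\geq(c-K)1_{\{X=-1\}}-K$. So (\ref{cut}) yields
\[
\EE[c-K;X=-1,K<m]\leq\EE[K;K<m]+\alpha m^2\PP(K=m).
\]
Averaging over $m=L+1,\dots,2L$ gives
\[
(c-L)\PP(X=-1,K\leq L)\leq(1+2\alpha)\EE[K;K\leq2L].
\]
Now (\ref{M2}) follows from (\ref{lowK}).

For (\ref{M3}), let $1\leq m\leq k$ and $y_q=\PP(K=m,Q=q)$. Equation (\ref{flux}) and the balance of the set $\{K=m,Q\geq q+1\}$ give
\[
(c-m)y_0=\Phi_{m+1},\qquad(c-m)y_{q+1}\leq\lambda y_q+\Phi_{m+1}.
\]
Since $\lambda\leq c-m$, we get $\lambda y_{m-1}\leq m\Phi_{m+1}$. Therefore
\[
\PP(B,M=m)=\lambda y_{m-1}H(m,0)\leq\alpha m(m+1)\PP(K=m+1)H(m,0).
\]
On the other hand, (\ref{passage}) and the last part of Lemma~\ref{sandwich:lem} give
\[
\PP(B)\geq\alpha(m+1)H(m,0)\,\EE[(Q-m)^+;K=m+1].
\]
Consequently,
\begin{equation}\label{ratio}
\PP(M=m\mid B)\leq\frac m{\EE[(Q-m)^+\mid K=m+1]} .
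\end{equation}

Let $j=m+1$, $z_q=\PP(K=j,Q=q)$ and $r=\inf_qz_{q+1}/z_q<1$. For $q\geq1$, the balance equation implies
\[
(\lambda+c-j+\alpha j)z_q\geq\lambda z_{q-1}+(c-j)z_{q+1}\geq(\lambda+(c-j)r^2)z_{q-1}.
\]
Taking the infimum of $z_q/z_{q-1}$ and rearranging, we find $(1-r)(\lambda-cr)\leq\alpha j$. Hence $1-r\leq\delta+\sqrt{\alpha j/c}$. Also $\PP(Q\geq q\mid K=j)\geq r^q$, so the denominator in (\ref{ratio}) is at least $r^j/(1-r)$.

If $j(1-r)\leq1/2$, then $r^j\geq1/2$ and $\PP(M=m\mid B)\leq2j(1-r)$. Otherwise this bound is trivial. Summing over $m\leq L$ proves (\ref{M3}).
\end{proof}

\begin{dft}
A sequence of sets $\Gamma$ of paths is {\rm negligible} if
\[
-\log\PP(B,\omega\in\Gamma)\,/\,(1+\tau)\to\infty .
\]
\end{dft}
Lemma~\ref{lower:lem} gives $\PP(B)\geq e^{-A(1+\tau)}$. So a negligible set has vanishing probability given $B$. Finite unions of negligible sets are negligible.

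\begin{lem}\label{path:lem}
Fix $\varepsilon\in(0,1)$.
\begin{itemize}
\item[(a)] If $\beta\to0$, then $\{|\zeta/T-1|>\varepsilon\}$ is negligible.
\item[(b)] The set $\{J/\zeta>\varepsilon(k+\sqrt{c/T})\}$ is negligible.
\item[(c)] If $\tau\to\infty$, then $\theta\zeta\to\infty$ in probability given $B$.
\item[(d)] If $\beta^2\leq\log c$, then $\PP(\zeta\geq T/4\mid B)\to1$.
\end{itemize}
\end{lem}
\begin{proof}
By (\ref{hbound}), (\ref{PB}) and the Cauchy--Schwarz inequality, $\PP(B,\omega\in\Gamma)\leq Ac\max_m\PP_m(\Gamma)^{1/2}$. Thus $\Gamma$ is negligible if
\begin{equation}\label{crude}
\max_m\PP_m(\Gamma)\leq e^{-y}\qquad\text{with}\qquad y/(\tau+\log c)\to\infty .
\end{equation}
We shall use $\PP_m(\zeta\leq t)=(1-e^{-\alpha t})^m\leq\exp(-me^{-\alpha t})$.

We first bound $J$. Let $L=T^{1/4}\sqrt{c(1+\tau)}$. Then $L/(k+\sqrt c)\to\infty$, and $\{M>L\}$ is negligible by (\ref{M1}) and (\ref{highK}). Since $\EE_m[e^{\alpha J/2}]=2^m$, we have $\PP_m(J>4L/\alpha)\leq e^{-L}$ for $m\leq L$. Here $L\geq\sqrt c$ and $\tau/L\leq\delta T^{1/4}\to0$, so (\ref{crude}) applies. Hence, outside a negligible set,
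\begin{equation}\label{J}
J/T\leq AL/T\leq AT^{-1/4}(k+\sqrt{c/T}).
\end{equation}
By passing to subsequences, we may assume that $\beta\to0$ or $\inf\beta>0$.

{\it The case $\beta\to0$.} Here $1+\tau=o(\log c)$, so $\{M\leq c^{1/2-\varepsilon/4}\}$ is negligible by (\ref{M2}). The set $\{M>c^{1/2-\varepsilon/4},\,\zeta<(1-\varepsilon)T\}$ satisfies (\ref{crude}) with $y=c^{\varepsilon/4}$.

For the other side, the argument leading to (\ref{mixture}) and stationarity give
\[
\PP(B,\zeta>t)=\frac\alpha k\EE[X+1;K=1,X\geq0,{\rm age}>t]\leq\frac\alpha k\EE[(X(t)+1)K(t);E_t].
\]
Given an initial state with $X(0)\geq0$ and the death path, the mean of $(X(t)+1)1_{E_t}$ is at most $X(0)+1+J$. Moreover, $\EE_m[K(t)]=me^{-\alpha t}$ and $\EE_m[JK(t)]=me^{-\alpha t}(t+m/\alpha)$. By (\ref{moments}),
\[
\PP(B,\zeta>t)\leq\frac\alpha ke^{-\alpha t}\,\EE[K(|X|+1+t+K/\alpha)]\leq Ae^{-\alpha t}(\sqrt c+t).
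\]
For $t=(1+\varepsilon)T$ this is at most $Ac^{-\varepsilon/2}$, which proves (a). Claims (b)--(d) follow from (a) and (\ref{J}).

{\it The case $\inf\beta>0$.} The set $\{M>\varepsilon k,\,\zeta<T/2\}$ satisfies (\ref{crude}) with $y=\varepsilon k\sqrt\delta$. Indeed, $k\sqrt\delta=\beta^{3/2}c^{1/4}$ and $\tau/(k\sqrt\delta)\leq\sqrt\delta\,T\to0$. Outside this set, either $J/\zeta\leq M\leq\varepsilon k$, or $\zeta\geq T/2$ and we use (\ref{J}). This proves (b).

For (c), fix $s>0$ and let $t=s/\theta$, which is bounded. The set $\{M>k,\,\zeta\leq t\}$ is negligible by the previous paragraph. For $M\leq k$ we have $w(\zeta)\leq h_0\leq1$, by the coupling with $Y$ and (\ref{hbound}). So for $m\leq k$, (\ref{PB}) gives
\[
\PP(\zeta\leq t\mid B,M=m)\leq\frac{\PP_m(\zeta\leq t)}{w(2t)\PP_m(\zeta\leq2t)}=\frac{(1+e^{-\alpha t})^{-m}}{w(2t)} .
\]
Now $w(2t)\to\Psi(2s)>0$, and $M\to\infty$ in probability given $B$ by (\ref{M3}). This proves (c).

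For (d), (\ref{M3}) shows that $\PP(M\leq c^{1/6}\mid B)\to0$. The set $\{M>c^{1/6},\,\zeta<T/4\}$ satisfies (\ref{crude}) with $y=c^{1/24}$, because $\tau\leq A(\log c)^2$.
\end{proof}

\section{Limit Theorems}\label{limit:sec}
The results of this section are stated for a general $\mu$. When the limit exists, we write
\[
\gamma=\lim\,(1-\rho)\sqrt{c\log c}\in[0,\infty].
\]
Then $\tau\to\mu\gamma^2/(8\alpha)$. Indeed, $\tau\sim\mu\beta^2(\log c)/(8\alpha)$ along the terms with $\beta\leq1$, and both sides diverge along the other terms.

\subsection{Probability that all servers are busy}
\begin{thm}\label{prob:thm}
Assume (\ref{regime}). There is a constant $A$, depending only on $\alpha/\mu$, such that eventually
\[
e^{-A(1+\beta^2)}\Psi(\tau)\leq\PP(C=c)\leq e^{A(1+\beta^2)}\Psi(\tau).
\]
If $\beta\to0$, then also $\PP(C=c)-\Psi(\tau)\to0$.
\end{thm}
\begin{proof}
The lower bound is in Lemma~\ref{lower:lem}. Let $\Lambda=\EE[(1+\delta X)\rho^{-X/2}\mid B]\geq1$. By (\ref{gf2}), the upper bound follows from
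\begin{equation}\label{Lambda}
\Lambda\geq e^{-A(1+\beta^2)}(1+\tau)^{3/2}.
\end{equation}
If $\beta^2>\log c$, then $\tau\leq A\beta^4$, and $\Lambda\geq1$ suffices.

Otherwise, by Lemma~\ref{path:lem}(d), the age is at least $T/4$ with probability at least $1/2$ given $B$. Given the path and the age $t$, the law of $X$ is proportional to $p^\omega_t$ by (\ref{palm}). By (\ref{sandwich}) and (\ref{Fbar}), the conditional mean of $\delta(X+1)\rho^{-X/2}$ is at least
\[
\delta e^{-\theta t}/\overline F(t)\geq(\theta t)^{3/2}/A .
\]
Hence $\Lambda\geq\max(1,\tau^{3/2}/A)$, which gives (\ref{Lambda}).

Let $\beta\to0$. By (\ref{age}) and Lemma~\ref{mm1:lem}, $\PP(B)\geq\Psi(\tau)-o(1)$. By Lemma~\ref{path:lem}(a),
\[
\PP(B)\leq\PP(E_{(1-\varepsilon)T})+o(1)=\Psi((1-\varepsilon)\tau)+o(1).
\]
Since $\sup_s|\Psi((1-\varepsilon)s)-\Psi(s)|\to0$ as $\varepsilon\to0$, the proof is complete.
\end{proof}

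\begin{cor}\label{prob:cor}
Assume (\ref{regime}).
\begin{itemize}
\item[(i)] If $\gamma<\infty$, then $\PP(C=c)\to\Psi(\mu\gamma^2/(8\alpha))$.
\item[(ii)] If $\gamma=\infty$, then $-\log\PP(C=c)\sim\tau\to\infty$.
\item[(iii)] If $\rho=1-\beta/\sqrt c$ with fixed $\beta>0$, then $\PP(C=c)$ lies between two positive constant multiples of $c^{-\mu\beta^2/(8\alpha)}(\log c)^{-3/2}$.
\end{itemize}
\end{cor}
\begin{proof}
In (i) we have $\beta\to0$, and in (ii) we have $1+\beta^2=o(\tau)$. In (iii), $\tau=\mu\beta^2(\log c)/(8\alpha)+O(1)$.
\end{proof}

\subsection{Conditional stochastic decomposition}
\begin{thm}\label{main:thm}
Assume (\ref{regime}) and that $\gamma$ exists. The following limits hold in distribution, and the means converge as well.
\begin{itemize}
\item[(i)] If $\gamma=\infty$, then $(1-\rho)Q_{Res}$ and $(1-\rho)Q^{(c)}$ converge to the laws with densities
\[
\tfrac18(2+y)e^{-y/2}\qquad\text{and}\qquad\tfrac14ye^{-y/2},\qquad y>0,
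\]
respectively. In particular, $\EE[Q_{Res}]\sim3/(1-\rho)$ and $\EE[Q^{(c)}]\sim4/(1-\rho)$.
\item[(ii)] If $0<\gamma<\infty$, then $(1-\rho)Q_{Res}$ converges to the law with density proportional to
\[
\int_y^\infty u\exp\Big(-\frac u2-\frac{\alpha u^2}{2\mu\gamma^2}\Big)du,\qquad y>0 .
\]
\item[(iii)] If $\gamma=0$, then $Q_{Res}/\sqrt{(\mu/\alpha)\,c\log c}$ converges to the absolute value of a standard normal variable.
\end{itemize}
\end{thm}
\begin{proof}
In cases (i) and (ii), put $\ell=1/\delta$, $a=1/2$ and $b=\alpha/(2\gamma^2)$. In case (iii), put $\ell=\sqrt{2cT}\sim\sqrt{c(\log c)/\alpha}$, $a=0$ and $b=1/2$. In each case $\ell k/(2c)\to a$, and $k+\sqrt{c/T}=O(c/\ell)$.

By Lemma~\ref{path:lem}, in probability given $B$,
\begin{equation}\label{good}
\frac{\ell J}{c\zeta}\to0,\qquad\frac{\ell^2}{4c\zeta}\to b .
\end{equation}
The first limit comes from (b). The second comes from (c) in case (i), and from (a) in the other cases.

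Take any sequence of paths satisfying (\ref{good}). Lemma~\ref{local:lem} applies at $t=\zeta$, with the same $a$ and $b$, to both $d=c$ and $d=c-J/\zeta$. Let $W$ have density proportional to $ye^{-ay-by^2}$ on $(0,\infty)$. By (\ref{sandwich}),
\[
\frac{\sum_nf(n/\ell)p^\omega_\zeta(n)}{\sum_np^\omega_\zeta(n)}\to\EE[f(W)]
\]
for every nondecreasing continuous $f$ of polynomial growth. Hence (\ref{mixture}) and bounded convergence give
\[
\PP(Q_{Res}\geq y\ell)\to\frac{\EE[(W-y)^+]}{\EE[W]},\qquad y\geq0 .
\]
The limit law has density $\PP(W>y)/\EE[W]$, which is the stated law in each case.

In case (i) its Laplace transform is $(1+s)/(1+2s)^2$. The transform of $\delta G$ tends to $1/(1+s)$. By (\ref{decomp}), the transform of $\delta Q^{(c)}$ tends to $(1+2s)^{-2}$, as claimed.

We turn to the means. In cases (i) and (ii), the set $\Gamma=\{J/\zeta>k/2\}$ is negligible. Outside $\Gamma$, at any age $t\geq\zeta$, (\ref{bessel}) and (\ref{sandwich}) give
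\[
p^\omega_t\lr\Big((n+1)\Big(\frac\lambda{\lambda+k/2}\Big)^{n/2}\Big)_n .
\]
So $\EE[(\delta X)^2;B,\omega\notin\Gamma]\leq A\PP(B)$. By (\ref{gf1}) and the Cauchy--Schwarz inequality,
\[
\EE[(\delta X)^2;B,\omega\in\Gamma]\leq e^{A(1+\beta^2)}\PP(B,\omega\in\Gamma)^{1/2}=o(\PP(B)).
\]
Thus $\delta Q^{(c)}$ has bounded second moments, and so has $\delta Q_{Res}$ by (\ref{decomp}). Their means therefore converge.

In case (iii), Fatou's lemma gives $\liminf\EE[Q_{Res}]/\ell\geq\sqrt{2/\pi}$. For the upper bound, take means in (\ref{decomp}) and (\ref{fc}). Using $X\geq-K$, (\ref{moments}) and (\ref{age}), we get
\begin{align*}
\PP(B)\EE[Q_{Res}]&=\EE[\widehat X]+(1-\PP(B))\frac\rho\delta-\EE[X;K\geq1]\\
&\leq\frac{1-w(T)}\delta+A\sqrt c .
\end{align*}
By Lemma~\ref{mm1:lem}, $1-w(T)\leq\delta\,\EE[-\underline Y(T)]$. At time $T$ the walk $Y$ has mean $-kT=o(\ell)$ and variance $(\lambda+c)T\sim\ell^2$. Donsker's theorem and Doob's $L^2$ inequality give $\EE[-\underline Y(T)]\sim\sqrt{2/\pi}\,\ell$. Since $\PP(B)\to1$ and $\sqrt c=o(\ell)$, the upper bound follows.
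\end{proof}

\section{Comparison with the ON-IDLE Policy}\label{comp:sec}
Let $r(c,\rho)=\EE[Q^{(c)}]/\EE[Q^{(c)}_{ON-IDLE}]$ be the factor by which setup times lengthen the conditional queue.

\begin{remark}
By Theorem~\ref{main:thm}, $r(c,\rho)\to1$ if $\gamma=0$. For $\gamma>0$,
\[
r(c,\rho)\to1+\frac{\int_0^\infty u^3e^{-u/2-\alpha u^2/(2\mu\gamma^2)}du}{2\int_0^\infty u^2e^{-u/2-\alpha u^2/(2\mu\gamma^2)}du}.
\]
The weight in these integrals increases with $\gamma$ in the likelihood ratio order. Hence the limit increases from one to four. The setup rate determines where this transition takes place, but not its end points.
\end{remark}

\begin{remark}
Theorem~\ref{main:thm}(i) allows $\rho$ to tend to one arbitrarily slowly, and (iii) allows it to do so arbitrarily fast. A diagonal argument therefore gives
\[
\lim_{\rho\uparrow1}\limsup_{c\to\infty}|r(c,\rho)-4|=0,\qquad
\lim_{c\to\infty}\limsup_{\rho\uparrow1}|r(c,\rho)-1|=0 .
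\]
The many-server limit and the heavy-traffic limit do not commute.
\end{remark}

\begin{remark}
For $\alpha>\mu(1-\rho)$, the largest eigenvalue of the rate matrix is $\rho$, as in the ON-IDLE model. This suggests a tail $e^{-y}$ for $(1-\rho)Q^{(c)}$. The limit density in Theorem~\ref{main:thm}(i) decays only like $ye^{-y/2}$. Thus the dominant geometric term of the exact solution does not describe typical queue lengths in this regime.
\end{remark}

\section{Conclusion and future works}\label{concl:sec}
For fixed service and setup rates, we have determined the limit law and the mean of the extra term in the conditional decomposition as $c\to\infty$ and $\rho\to1$. The critical scale is $1-\rho\asymp(c\log c)^{-1/2}$. Below it, all servers are busy with probability tending to one, and the extra term is of smaller order than the M/M/$c$ term. Above it, that probability vanishes and the conditional mean queue length is asymptotically multiplied by four.

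Several questions remain open. We have not identified the limit of $Q_{Res}$ at a fixed $\rho<1$, nor the constant in Corollary~\ref{prob:cor}(iii). Our estimates are not uniform in $\alpha$, and we give no rate of convergence. Finally, the factor $\log c$ comes from the maximum of many exponential setup times, so other setup distributions may lead to other critical scales.

\end{document}
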